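# Maximum Bipartite Flow with Adaptive Channel Width, without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base-station with adaptive channel width can serve a few clients at a high rate or many clients at a low rate. Azar, Mądry, Moscibroda, Panigrahi and Srinivasan approximated the resulting maximum bipartite flow problem within an expected factor of $\frac{e}{e-1}$ by rounding a linear program. We give an elementary proof of their theorem. The base-stations take turns making greedy offers to weighted clients, and each finally carries out one of its own offers, chosen at random. The analysis consists of one recurrence and two product inequalities, and it uses no outside algorithmic result. It gives the factor $\frac{e}{e-1}$ on every instance, with no $\varepsilon$ loss. For $n$ base-stations and $m$ clients, the algorithm uses $O(n^2m^3)$ arithmetic operations and can be made deterministic.

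## 1 Introduction

Widening a wireless channel raises its capacity and shortens its range. To maximize the throughput of a network of base-stations and clients, one must therefore choose the channel widths together with the flow. Azar et al. [3] formulated this as a bipartite flow problem and showed that it is APX-hard. Their main result is a randomized $\frac{e}{e-1}$-approximation algorithm.

For a single base-station the problem is easy, even if the clients have weights: try each width, and serve the heaviest reachable clients first. The difficulty is to keep different base-stations from spending their budgets on the same clients. In [3], a linear program provides this coordination. We show that one weight per client suffices.

**Problem Definition.** We keep the notation of [3]. An instance has a set $\mathcal B$ of $n$ base-stations and a set $\mathcal C$ of $m$ clients. It specifies non-negative rational *budgets* $\beta(B)$, *demands* $\alpha(C)$ and *critical capacities* $\eta(B,C)$. A solution gives each base-station an *assigned capacity* $\tau(B)\ge0$, so that link $(B,C)$ has capacity

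$$\psi_\tau(B,C)=\begin{cases}\tau(B)&\text{if }\tau(B)\le\eta(B,C),\\0&\text{otherwise.}\end{cases}$$

It also gives a flow $f$ with $0\le f(B,C)\le\psi_\tau(B,C)$ and $\sum_C f(B,C)\le\beta(B)$. The *value* of the solution is $\sum_C T(C)$, where

$$T(C)=\min\Big(\alpha(C),\ \sum_B f(B,C)\Big).$$

We write $T^*$ for the optimal value. Flow in excess of a demand can be discarded without changing the value.

**Related Work.** The proof in [3] builds a linear relaxation with $\Theta(nm^2)$ variables, containing a separate flow for each candidate capacity of each base-station. It solves the relaxation, samples the capacities, rescales the corresponding flows and truncates them at the clients. The loss from truncation is bounded by a reduction to 0-1 random variables, similar to an argument of Andelman and Mansour [2].

That last step has a standard shortcut. For independent $X_i\in[0,1]$ with total mean $\mu\le1$,

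$$\mathbb E\min\Big(1,\sum_i X_i\Big)\ \ge\ 1-\prod_i(1-\mathbb EX_i)\ \ge\ 1-e^{-\mu}\ \ge\ (1-1/e)\mu .$$

Such product bounds are familiar from Goemans and Williamson [9] and Ageev and Sviridenko [1], and we use the first of them too. The shortcut gives the simplest earlier proof that we know. That proof must still set up and justify the relaxation, and it depends on a polynomial-time algorithm for linear programming.

The problem can also be viewed as monotone submodular maximization under a partition matroid. The continuous greedy algorithm of Calinescu, Chekuri, Pál and Vondrák [5] attains $1-1/e$ in that setting, using sampled gradients of the multilinear extension. Other approaches are the non-oblivious local search of Filmus and Ward [6], which removes its $\varepsilon$ loss by partial enumeration, and the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [8], which attains $(1-\varepsilon)(1-1/e)$.

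We invoke none of these results, but we borrow from this line of work. Our algorithm is a discrete form of continuous greedy. Lemma 1 adapts the round-by-round analysis of Badanidiyuru and Vondrák [4], which extends the greedy argument of Fisher, Nemhauser and Wolsey [7]. Paying for discretization error with slack elsewhere in the analysis is an idea found in [5]. Using multiplicative weights to round without first solving a linear program is due to Young [10].

**Our Results.** We prove the main theorem of [3] (Theorem 2 of the conference version) in the following form.

**Theorem 1.** *There is a randomized algorithm that, on every instance, returns a solution of expected value at least $(1-1/e)T^*$. It makes $n$ uniform random choices and performs $O(n^2m^3)$ arithmetic operations and comparisons, on numbers of polynomial length.*

The simplification is that the relaxation, its verification, the rescaling of flows and the linear programming solver all disappear. The only subroutine left is sorting. Gradient estimation and partial enumeration are not needed either. The one ingredient that we believe to be new is the way the exact constant is reached: we run $k+1$ rounds with step size $1/k$, and inequality (5) shows that the extra round is almost free. The algorithm can be derandomized within the same operation count.

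## 2 An Algorithm for Maximum Bipartite Flow

We first remove demand that can never be met. No solution sends client $C$ more than $d(C)=\sum_B\min(\beta(B),\eta(B,C))$. Exactly this amount arrives if every $B$ sets $\tau(B)=\eta(B,C)$ and serves $C$ alone. So replacing $\alpha(C)$ by $\min(\alpha(C),d(C))$ changes the value of no solution, and it ensures $\alpha(C)\le T^*$. We also delete clients with zero demand; if none remain, there is nothing to do. From now on all demands are positive and

$$\sum_C\alpha(C)\le mT^*.\tag{1}$$

### 2.1 A Single Base-Station

An *offer* of $B$ is a non-negative vector $x$, indexed by the clients, such that for some choice of $\tau(B)$,

$$\sum_C x(C)\le\beta(B)\qquad\text{and}\qquad x(C)\le\min(\psi_\tau(B,C),\alpha(C))\quad\text{for all }C.$$

We store this $\tau(B)$ with the offer. Any choice of one offer per base-station is then a solution.

Given weights $w(C)\ge0$, it is easy to find an offer maximizing $w\cdot x=\sum_Cw(C)x(C)$. Only the $m$ values $\eta(B,C)$ need to be tried for $\tau(B)$. Indeed, raising $\tau(B)$ to the nearest such value lowers no link capacity, and exceeding all of them permits only $x=0$. For fixed $\tau(B)$ we have a fractional knapsack problem. It is solved by visiting the clients in order of decreasing weight and giving each as much as its upper bound and the remaining budget allow. Altogether this takes $O(m^2)$ operations.

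### 2.2 The Algorithm

Let $k=9nm$.

1. Set $w(C)=1$ for every client $C$.
2. In each round $t=1,\dots,k+1$, every base-station takes one turn. On its turn, $B$ records an offer $x_{B,t}$ maximizing $w\cdot x$ for the current weights, and then updates
$$w(C)\leftarrow w(C)\Big(1-\frac{x_{B,t}(C)}{k\,\alpha(C)}\Big)\qquad\text{for every }C.$$
3. Each base-station independently picks one of its $k+1$ recorded offers uniformly at random. Return the resulting solution.

Since $0\le x_{B,t}(C)\le\alpha(C)$, the weights stay in $[0,1]$ and never increase. One should think of $w(C)$ as an estimate of the fraction of $C$'s demand that will be left unmet.

The mismatch between $k$ and $k+1$ is deliberate. With $k$ rounds, our analysis would bound the relative loss by $(\frac{k}{k+1})^k$, which is slightly above $1/e$. One more round brings this below $1/e$ by $\Theta(1/k)$, while the estimates become optimistic by at most $n/k^2$.

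### 2.3 Analysis

There are $n(k+1)$ turns, so the algorithm uses $O(n^2m^3)$ operations. If the input is scaled to integers, the recorded offers are integer vectors. Each weight is then a product of at most $n(k+1)$ fractions whose numerators and denominators are at most $k\alpha(C)$. Hence all numbers have polynomial length.

For the approximation factor, define the *estimated value*

$$V(w)=\sum_C\alpha(C)\,(1-w(C)).$$

We need two facts: this estimate becomes large, and it barely overstates the expected value of the output.

**Lemma 1.** *The final weights satisfy $T^*-V(w)\le\big(\frac{k}{k+1}\big)^{k+1}\,T^*$.*

**Lemma 2.** *For every client $C$, the returned solution and the final weights satisfy $\mathbb E[T(C)]\ge\alpha(C)\big(1-w(C)-n/k^2\big)$.*

We derive the theorem from the lemmas before proving them.

*Proof (Theorem 1).* Sum Lemma 2 over the clients, and apply (1) and Lemma 1:

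$$\mathbb E\Big[\sum_CT(C)\Big]\ \ge\ V(w)-\frac{nm}{k^2}\,T^*\ \ge\ \Big(1-\Big(\frac k{k+1}\Big)^{k+1}-\frac1{9k}\Big)T^*.\tag{2}$$

Using in turn $\ln(1-u)\le-u-u^2/2$ with $u=\frac1{k+1}$, then $e^{-v}\le\frac1{1+v}$ with $v=\frac1{2k+2}$, and then $e(2k+3)\le9k$, we get

$$\Big(\frac k{k+1}\Big)^{k+1}\ \le\ e^{-1-\frac1{2k+2}}\ \le\ \frac1e\Big(1-\frac1{2k+3}\Big)\ \le\ \frac1e-\frac1{9k}.$$

So the right side of (2) is at least $(1-1/e)T^*$. ∎

*Proof (Lemma 1).* Discarding the excess flow from an optimal solution gives offers $x_B^*$ with

$$\sum_Bx^*_B(C)\le\alpha(C)\quad\text{for all }C,\qquad\sum_{B,C}x^*_B(C)=T^*.\tag{3}$$

Consider a round that starts with weights $w$ and ends with weights $w'$. If $B$ sees weights $u$ on its turn and records the offer $x$, then $V$ rises by exactly $(u\cdot x)/k$. Since $x$ is a maximizer and $u\ge w'$, we have $u\cdot x\ge u\cdot x_B^*\ge w'\cdot x_B^*$. Summing over $B$ and using (3),

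$$k\big(V(w')-V(w)\big)\ \ge\ \sum_Bw'\cdot x_B^*\ =\ T^*-\sum_C(1-w'(C))\sum_Bx_B^*(C)\ \ge\ T^*-V(w').$$

Equivalently, $T^*-V(w')\le\frac k{k+1}\,(T^*-V(w))$. The lemma follows because $V$ starts at $0$ and there are $k+1$ rounds. ∎

*Proof (Lemma 2).* We claim that, for numbers $a_i\in[0,1]$,

$$1-\sum_{i=1}^na_i\ \le\ \prod_{i=1}^n(1-a_i),\tag{4}$$

$$\Big(1-\frac1{k^2}\Big)\Big(1-\frac1{k+1}\sum_{i=1}^{k+1}a_i\Big)\ \le\ \prod_{i=1}^{k+1}\Big(1-\frac{a_i}k\Big).\tag{5}$$

Each side is affine in each variable separately, so it suffices to check the case where $s$ of the variables are $1$ and the rest are $0$. For $s=0$ both inequalities are clear. For $s\ge1$, (4) reads $1-s\le0$, and (5) reads

$$\Big(1-\frac1k\Big)\Big(1-\frac{s-1}k\Big)\le\Big(1-\frac1k\Big)^s,$$

which follows from Bernoulli's inequality. This proves the claim.

Now fix $C$ and let $a_{B,t}=x_{B,t}(C)/\alpha(C)\in[0,1]$. Let $X_B=a_{B,t}$ for the index $t$ that $B$ picks in step 3. The product $\prod_B(1-X_B)$ is non-negative, so (4) gives

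$$\frac{T(C)}{\alpha(C)}=\min\Big(1,\sum_BX_B\Big)\ \ge\ 1-\prod_B(1-X_B).\tag{6}$$

By independence, the right side has expectation $1-q$, where

$$q=\prod_B\Big(1-\frac1{k+1}\sum_ta_{B,t}\Big)\in[0,1].$$

Applying (5) once for each base-station,

$$w(C)=\prod_B\prod_t\Big(1-\frac{a_{B,t}}k\Big)\ \ge\ \Big(1-\frac1{k^2}\Big)^nq\ \ge\ q-\frac n{k^2}.$$

Hence $\mathbb E[T(C)]/\alpha(C)\ge1-q\ge1-w(C)-n/k^2$. ∎

**Note.** Step 3 can be derandomized by the method of conditional expectations. For vectors $y=(y_B)_{B\in\mathcal B}$, let

$$F(y)=\sum_C\alpha(C)\Big(1-\prod_B\Big(1-\frac{y_B(C)}{\alpha(C)}\Big)\Big).$$

The proof above shows that $F(y)\ge(1-1/e)T^*$ when each $y_B$ is the average of $B$'s recorded offers. Since $F$ is affine in each $y_B$, we can replace these averages one at a time by recorded offers without decreasing $F$. This takes $O(nm+km)$ operations per base-station. By (6), the resulting solution has value at least $F(y)\ge(1-1/e)T^*$.

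## 3 Conclusion

Greedy offers and one multiplicative weight per client are enough to approximate maximum bipartite flow with adaptive channel width within $\frac e{e-1}$. The algorithm uses $\Theta(nm)$ rounds so that the gain from its last round covers the error in Lemma 2. We leave open whether an equally simple algorithm reaches the exact factor in substantially fewer rounds.
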